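\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sz}{\mathcal{S}(Z)}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}

\title{Likelihood Equivalence in Weighted Block Models\\ from One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Weighted stochastic block models describe the output of pairs of agents whose types are unobserved. \citet{XZ25} base an adaptive pairing algorithm on the result that, at logarithmic degree, maximum likelihood and variational estimates behave as if the types were known. This paper gives a short proof of that result.

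An incorrect labeling forces two groups of tasks with different true parameters to share one fitted value. By unimodality, this costs a likelihood ratio evaluated at the midpoint of the two parameters. One fractional moment then controls all incorrect labelings together, with no division into near and far labelings and no analysis of a modularity function. The original statement needs three corrections, each justified by a counterexample: likelihoods must be compared on a relative scale, the degree must be a sufficiently large multiple of $\log n$, and the maximum likelihood part must exclude parameters fixed by a relabeling. The variational part needs no such exclusion.
\end{abstract}

\section{Introduction}

A manager who assigns workers to two-person teams sees what each team produces, but rarely the traits that make two workers a good match. The \textit{weighted stochastic block model} (WSBM) represents these traits by $K$ latent types and gives each pair of types its own outcome distribution. Its likelihood is a sum over all $K^n$ labelings of the $n$ agents, so in practice one maximizes a variational lower bound.

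\citet{XZ25}, henceforth XZ, embed this estimator in a batched bandit. Their main result, their Theorems~1 and~2, is that the marginal likelihood and its variational bound are both equivalent to the likelihood with observed types. Each batch therefore delivers a Gaussian signal with the oracle variance.

The difficulty is to show that incorrect labelings contribute negligibly, even when each is allowed its own best parameter. The established argument has two stages. Labelings far from the truth are removed by uniform concentration of block sums and a global analysis of a modularity function on confusion matrices. Labelings near the truth require a second concentration inequality and the directional derivatives of that function.

We replace both stages by one inequality. Let $L$ be a unimodal likelihood ratio with $L(t_0)=1$ and supremum $L^*$. If $u$ lies between $t_0$ and $t$, then
\begin{equation}\label{eq:key}
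L(t)=\max\{1,L(t)\}\min\{1,L(t)\}\le L^*L(u).
\end{equation}
Suppose a labeling pools two samples with different true parameters, and let $u$ be their midpoint. Whatever value is fitted, \eqref{eq:key} applies to one of the samples. The fitted value disappears from the bound, and $L(u)$ is exponentially small. By the pigeonhole principle, a labeling with $s$ errors pools two groups of order $sn$ pairs of agents, for every $s$. What remains is a geometric series.

The theorems of XZ cannot be proved exactly as printed. They fail in three respects for normal outcomes, one of the two cases that XZ name as satisfying their conditions. We prove them with the three corresponding corrections and with no compactness restriction on the parameters. With $m$ tasks, we cover $m\sim\lambda n\log n$ for all sufficiently large $\lambda$, as well as the regime $m\gg n\log n$ that the proof in XZ invokes. We also show that their high-level conditions, in the form used in that proof, imply ours.

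\subsubsection*{Related literature}

The closest work is \citet{BCCZ13}, who prove the equivalence for binary graphs by the method of \citet{BC09}; XZ adapt their proof. We take from them the relative form of the statement, the sandwich inequality \eqref{eq:sandwich}, and the plan of transferring normality from the complete model. \citet{BKM20} and \citet{MT20} treat exponential families on compact parameter sets, the latter with randomly sampled dyads, and point out that symmetric parameters need separate attention. \citet{PV18} and \citet{CL23} refine the modularity method for label recovery in binary graphs, and the second paper reaches the sharp threshold. All of these proofs separate near from far labelings. A sequel to XZ \citep{XZ26} attributes the variational result to a further 2026 manuscript by Zhou and Xu, which we have not seen.

When the parameters are known, it is standard to combine a Hellinger bound with a union bound over labelings; see \citet{ZZ16}, \citet{WK20} and \citet{ADL20}. Our contribution is the midpoint reduction, which makes unknown parameters almost as easy. The other ingredients have precedents. Lemma~\ref{lem:pigeon} is a variant of the counting arguments in \citet{CDP12} and \citet[Lemma~2]{MM15}. Moments of maximized likelihood ratios are studied by \citet{GS09}. Proposition~\ref{prop:complete} adapts the usual argument for concave criteria \citep{HP93}. We prove each of these ingredients in the form needed.

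Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:results} states the results, Section~\ref{sec:compare} compares them with the original statement, and Section~\ref{sec:conclusion} closes. The theorems are proved in Appendices~\ref{app:complete}--\ref{app:ve}, and their assumptions are verified in Appendix~\ref{app:verify}. The last two appendices serve only the comparison.

\section{Model and Estimation}\label{sec:model}

\subsection{Setup}

The results concern one batch at a time, so no batch index is needed. Fix $K\ge2$. The types $Z_1,\dots,Z_n\in\{1,\dots,K\}$ are i.i.d.\ with probabilities $\pi^0(a)>0$. Task $j\in\{1,\dots,m\}$ is assigned to an ordered pair $(i_1(j),i_2(j))$ of distinct agents and has outcome $Y_j$. For a \textit{labeling} $e\in\{1,\dots,K\}^n$, write $e(j)=(e_{i_1(j)},e_{i_2(j)})$. Let $n_a$ count the agents of type $a$, let $\bar\pi(a)=n_a/n$, and let $m_{ab}$ count the tasks with $Z(j)=(a,b)$.

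Outcome densities come from a family $(p_t)_{t\in\Theta}$, where $\Theta\subseteq\R$ is an interval, possibly unbounded. The parameter $\eta=(\pi,\theta)$ ranges over all probability vectors $\pi$ and all $\theta\in\Theta^{K\times K}$. Its true value is $\eta^0=(\pi^0,\theta^0)$. The entries of $\theta^0$ are interior to $\Theta$ and, as in XZ, its columns are distinct.

\begin{assumption}[Pre-determined Network]\label{as:design}
Let $\G$ be generated by $Z$, the pair assignments and the earlier batches. Given $\G$, the $Y_j$ are independent with densities $p_{\theta^0_{Z(j)}}$. Moreover, $m_{ab}/m=\psi(a,b)+o_P(1)$ for a policy $\psi$ whose entries are bounded below by a positive constant.
\end{assumption}

The assignments may depend on $Z$, as they do under an adaptive policy.

\subsection{Likelihood and Variational Approximation}

The complete and marginal likelihoods are
\[
f_\eta(e)=\prod_{i=1}^n\pi(e_i)\prod_{j=1}^m p_{\theta_{e(j)}}(Y_j),
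\qquad g_\eta=\sum_e f_\eta(e).
\]
The variational criterion is
\[
\bar J_\eta=\max_q J_\eta(q),\qquad J_\eta(q)=\sum_e q(e)\log\frac{f_\eta(e)}{q(e)},
\]
where $q(e)=\prod_iq_i(e_i)$ ranges over product distributions. The estimators $\hat\eta^{\rm MLE}$ and $\hat\eta^{\rm VE}$ maximize $\log g_\eta$ and $\bar J_\eta$. For the theorems, maximization up to $o_P(1)$ is enough.

A permutation $\sigma$ of the types gives the \textit{relabeling} $\eta^\sigma=(\pi(\sigma(a)),\theta_{\sigma(a)\sigma(b)})_{a,b}$, which satisfies $f_{\eta^\sigma}(Z)=f_\eta(\sigma\circ Z)$. Let $\Sz$ be the set of labelings $\sigma\circ Z$, and let $s(e)$ be the Hamming distance from $e$ to $\Sz$. At most $K!(nK)^s$ labelings have $s(e)=s$. Put
\[
f_0=f_{\eta^0}(Z),\qquad \hat f=\sup_\eta f_\eta(Z),\qquad f^*_\eta=\max_\sigma f_{\eta^\sigma}(Z).
\]
Point masses are product distributions. Together with Jensen's inequality, this gives
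\begin{equation}\label{eq:sandwich}
f^*_\eta\le\exp\bar J_\eta\le g_\eta .
\end{equation}

\section{Asymptotic Results}\label{sec:results}

\subsection{Observed Agent Types}

Our conditions on the outcome family concern a single i.i.d.\ sample $y_1,\dots,y_N$ from $p_{t_0}$, where $t_0$ is any entry of $\theta^0$. Write $L(t)=\prod_jp_t(y_j)/p_{t_0}(y_j)$ and $L^*=\sup_tL(t)$.

\begin{assumption}[Unimodality and Local Asymptotic Normality]\label{as:lan}
\leavevmode
\begin{itemize}
\item[(a)] For any data, the likelihood $t\mapsto\prod_jp_t(y_j)$ is unimodal, meaning that its upper level sets are intervals.
\item[(b)] There is a score $\dot\ell_{t_0}$ with mean zero and variance $\FI_{t_0}\in(0,\infty)$ such that, for each $h\in\R$,
\[
\log L(t_0+h/\sqrt N)=\frac h{\sqrt N}\sum_{j=1}^N\dot\ell_{t_0}(y_j)-\frac{h^2}2\FI_{t_0}+o_P(1).
\]
\end{itemize}
\end{assumption}

Both parts are assumed by XZ. Part (a) gives \eqref{eq:key}. The two parts also imply that $p_u$ and $p_{t_0}$ are different distributions for $u\ne t_0$. Otherwise $L\ge1$ between $t_0$ and $u$ almost surely, contrary to (b). Hence, by H\"older's inequality,
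\begin{equation}\label{eq:hell}
\E L(u)^\alpha=\Big(\int p_u^\alpha p_{t_0}^{1-\alpha}\Big)^N
\quad\text{with}\quad \int p_u^\alpha p_{t_0}^{1-\alpha}<1
\qquad(u\neq t_0,\ 0<\alpha<1).
\end{equation}

Abbreviate $\FI_{ab}=\FI_{\theta^0_{ab}}$. Let $\omega_a=\log(\pi(a)/\pi(K))$ for $a<K$, with information matrix $\mathcal Q_\omega=[\pi^0(a)1\{a=b\}-\pi^0(a)\pi^0(b)]_{a,b<K}$.\footnote{The minus sign of the off-diagonal entries is missing in XZ.}

\begin{proposition}\label{prop:complete}
Let Assumptions~\ref{as:design} and~\ref{as:lan} hold, and let $n,m\to\infty$. Any random $\tilde\eta$ with $f_{\tilde\eta}(Z)\ge(1-o_P(1))\hat f$ satisfies
\begin{equation}\label{eq:clt}
\sqrt n(\tilde\omega-\omega^0)\Rightarrow\mathcal N(0,\mathcal Q_\omega^{-1}),\qquad
\sqrt{m\psi(a,b)\FI_{ab}}\,(\tilde\theta_{ab}-\theta^0_{ab})\Rightarrow\mathcal N(0,1),
\end{equation}
jointly, and the $K^2+1$ limits are independent.
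\end{proposition}

For a fixed policy, the limiting covariance of $\sqrt m(\tilde\theta-\theta^0)$ is thus $\mathrm{diag}(\psi(a,b)\FI_{ab})^{-1}$, the matrix in XZ.

\subsection{Unobserved Agent Types}

Two more conditions take the place of the concentration and modularity assumptions of XZ. The first limits how much one scalar parameter can overfit one sample.

\begin{assumption}[Polynomial Overfitting]\label{as:moment}
There are $\alpha\in(0,1)$ and $\gamma>0$ such that $\E(L^*)^\alpha\le(N+1)^\gamma$ for all $N$.
\end{assumption}

By \eqref{eq:hell}, we can fix $\rho\in(0,1)$ such that $\E L(u)^\alpha\le\rho^N$ whenever $u$ is the midpoint of $t_0$ and a different entry of $\theta^0$.

The second condition concerns the network and does not involve the outcomes. A labeling $e$ divides the tasks into at most $K^4$ \textit{pieces}, according to the value of $(e(j),Z(j))$. Two pieces \textit{clash} if they share the value of $e(j)$ but have different true parameters $\theta^0_{Z(j)}$.

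\begin{assumption}[Sparse Network]\label{as:network}
There is $\kappa>0$ such that:
\begin{itemize}
\item[(a)] with probability tending to one, every $e\notin\Sz$ has two clashing pieces with at least $\kappa s(e)m/n$ tasks each;
\item[(b)] $m\le n^2$ and $\liminf m/(n\log n)>(2\gamma K^4+4)/(\kappa\log(1/\rho))$.
\end{itemize}
\end{assumption}

Proposition~\ref{prop:verify} below verifies these conditions from primitives. They lead to the central estimate.

\begin{proposition}\label{prop:wrong}
Under Assumptions~\ref{as:design}--\ref{as:network},
\[
r\equiv\sum_{e\notin\Sz}\sup_\eta f_\eta(e)=o_P(f_0).
\]
\end{proposition}

The next two theorems correspond to Theorems~1 and~2 of XZ.

\begin{theorem}\label{thm:mle}
Let Assumptions~\ref{as:design}--\ref{as:network} hold. Then $g_\eta=\sum_\sigma f_{\eta^\sigma}(Z)+o_P(f_0)$, uniformly over all $\eta$. If no permutation other than the identity fixes $\eta^0$, then:
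\begin{itemize}
\item[(i)] $g_\eta=f^*_\eta+o_P(f_0)$, uniformly over all $\eta$;
\item[(ii)] some relabeling of $\hat\eta^{\rm MLE}$ satisfies \eqref{eq:clt}.
\end{itemize}
\end{theorem}

For discrete outcomes $f_0\le1$, so (i) contains the additive $o_P(1)$ statement of XZ. The variational theorem needs no condition on symmetry, because a product distribution cannot put appreciable mass on two relabelings of $Z$.

\begin{theorem}\label{thm:ve}
Let Assumptions~\ref{as:design}--\ref{as:network} hold.
\begin{itemize}
\item[(i)] Uniformly over all $\eta$,
\[
f^*_\eta\le\exp\bar J_\eta\le(1+o_P(1))f^*_\eta+o_P(f_0).
\]
In particular, for each $c>0$, $\bar J_\eta=\log f^*_\eta+o_P(1)$ uniformly on $\{\eta:f^*_\eta\ge cf_0\}$.
\item[(ii)] Some relabeling of $\hat\eta^{\rm VE}$ satisfies \eqref{eq:clt}.
\end{itemize}
\end{theorem}

At a local alternative $(\omega^0+\nu/\sqrt n,\theta^0+h/\sqrt m)$, the ratio $f_\eta(Z)/f_0$ is bounded away from zero in probability. The logarithmic form of (i) therefore holds at the parameters that define the limit experiment of XZ.

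\begin{proposition}\label{prop:verify}
\leavevmode
\begin{itemize}
\item[(i)] Assumptions~\ref{as:lan} and~\ref{as:moment} hold, with $\alpha=1/2$ and $\gamma=2$, for every nondegenerate exponential family $p_t(y)=\exp(tT(y)-A(t))$.
\item[(ii)] Let $c_0>0$. Suppose that, given $Z$ and the earlier batches, a fixed set of at least $c_0m$ tasks is assigned independently, and that each of these falls on any given ordered pair of distinct agents with probability at least $c_0/n^2$. Then there is $\kappa=\kappa(c_0,\pi^0)>0$ such that Assumption~\ref{as:network}(a) holds whenever $\liminf m/(n\log n)>4/\kappa$.
\end{itemize}
\end{proposition}

Part (i) includes binary, Poisson and normal outcomes on their full parameter spaces. Part (ii) includes \textit{sampling from the policy}, where each task draws a type pair from $\psi$ and then a uniform pair of agents of those types. It also allows the remaining tasks to be assigned in any way, for instance by maximum-weight matching.

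\section{Comparison with the Original Statement}\label{sec:compare}

\subsection{The Assumptions}

XZ work with the powers $T(y)=(y,\dots,y^R)$. Let $\mu_{ab}$ be the mean of $T$ under $p_{\theta^0_{ab}}$. For weights $w_{ab}$ bounded below by a positive constant, define the centered block sums\footnote{XZ print $w_{ab}=\psi(a,b)$, whereas centering requires $w_{ab}=\psi(a,b)/(\bar\pi(a)\bar\pi(b))$. Proposition~\ref{prop:xz} does not depend on the choice.}
\[
X_{kl}(e)=\frac1m\sum_{j:\,e(j)=(k,l)}\big(1,T(Y_j)\big)-\frac1{n^2}\sum_{i,i':\,(e_i,e_{i'})=(k,l)}w_{Z_iZ_{i'}}\big(1,\mu_{Z_iZ_{i'}}\big).
\]
With $|e-Z|$ denoting Hamming distance, consider the following conditions.
\begin{itemize}
\item[(X1)] For a Lipschitz function $\Phi$ and all samples, $\log\sup_t\prod_{j\le N}p_t(y_j)=N\Phi(N^{-1}\sum_jT(y_j))$. The outcomes have moments of all orders.
\item[(X2)] With probability tending to one, $\|X(e)\|_\infty\le\epsilon$ and $\|X(e)-X(Z)\|_\infty\le\epsilon|e-Z|/n$ for all $e$.
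\end{itemize}
The identity in (X1) is the form of the modularity assumed by XZ, evaluated at a constant labeling. The Lipschitz property is their Assumption~5(b), and the moments are finite by the exponential tails in their Assumption~4. Condition (X2) is what their proof extracts from that assumption by a union bound, for arbitrarily small $\epsilon$, once $m/(n\log n)$ is large.

\begin{proposition}\label{prop:xz}
Let Assumptions~\ref{as:design} and~\ref{as:lan} hold, and let $m/n\to\infty$. If (X1) holds, and (X2) holds for a sufficiently small fixed $\epsilon>0$, then Assumptions~\ref{as:moment} and~\ref{as:network}(a) hold.
\end{proposition}

\subsection{The Conclusions}

XZ assert that $g_\eta-f^*_\eta$ and $\bar J_\eta-\log f_\eta^*$ are $o_P(1)$ uniformly over all $\eta$. They allow symmetric $\eta^0$, and they allow any positive limit of $m/(n\log n)$. None of these three features can be kept.

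\begin{proposition}\label{prop:counter}
Consider normal outcomes with known variance, $K=2$, $\pi^0=(1/2,1/2)$, and tasks sampled from a policy with positive entries.
\begin{itemize}
\item[(i)] There is always an $\eta$ with $\bar J_\eta-\log f^*_\eta=n\log2$. For suitable means and variance, also $g_\eta-f^*_\eta\to\infty$ in probability.
\item[(ii)] For some $\theta^0$ with distinct columns and all sufficiently large limits of $m/(n\log n)$, conclusions (i) and (ii) of Theorem~\ref{thm:mle} both fail.
\item[(iii)] For every $\lambda\in(0,\infty)$ there are a policy and a $\theta^0$, with distinct columns and no symmetry under relabeling, such that for $m\sim\lambda n\log n$ no relabeling of $\hat\eta^{\rm MLE}$ or $\hat\eta^{\rm VE}$ satisfies \eqref{eq:clt}.
\end{itemize}
\end{proposition}

The policy in (iii) is clipped and gives each type an average workload of order $\log n$, so it meets the policy-level constraints of XZ. A lower bound on $\lambda$ that depends on the design is therefore unavoidable.

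\section{Conclusion}\label{sec:conclusion}

The equivalence of the complete, marginal and variational likelihoods rests on two facts. An incorrect labeling pools two large samples with different parameters, and a unimodal likelihood penalizes the pooling at their midpoint. Neither fact depends on whether the labeling is close to the truth, so one moment bound suffices.

The constant in Assumption~\ref{as:network}(b) is not sharp. As in XZ, the results concern global maximizers, and they do not show that the EM iteration finds one.

\appendix
\section{Proofs}

Let $\pi_*=\min_a\pi^0(a)/2$. We work on the event that $n_a\ge\pi_*n$ for all $a$, whose probability tends to one. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Proof of Proposition~\ref{prop:complete}}\label{app:complete}

\begin{proof}
The likelihood $f_\eta(Z)$ has one factor for $\pi$ and one for each $\theta_{ab}$, so $\tilde\eta$ maximizes each factor up to $1-o_P(1)$. For the first factor this says $n\KL(\bar\pi\|\tilde\pi)=o_P(1)$. Pinsker's inequality gives $\tilde\pi=\bar\pi+o_P(n^{-1/2})$.

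Given $\G$, the factor of $\theta_{ab}$ is the likelihood of an i.i.d.\ sample of size $N=m_{ab}$ from $p_{t_0}$, where $t_0=\theta^0_{ab}$. Put $\ell(h)=\log L(t_0+h/\sqrt N)$ and $h^*=\FI_{ab}^{-1}N^{-1/2}\sum_{j:Z(j)=(a,b)}\dot\ell_{t_0}(Y_j)$. Fix $\epsilon>0$, and let $h_0$ be a point of $\epsilon\mathbb Z$ nearest to $h^*$. Since $h^*$ is tight, Assumption~\ref{as:lan}(b) applies at the grid points $h_0$ and $h_0\pm2\epsilon$, and yields
\[
\ell(h_0)-\ell(h_0\pm2\epsilon)\ge\FI_{ab}\,\epsilon^2-o_P(1).
\]
By unimodality the same gap holds at all $h$ with $|h-h_0|\ge2\epsilon$. As $\epsilon$ is arbitrary, $\sqrt N(\tilde\theta_{ab}-t_0)=h^*+o_P(1)$.

Given $\G$, the $K^2$ variables $h^*$ are independent and obey the central limit theorem, while $\bar\pi$ is $\G$-measurable. The multinomial central limit theorem and the delta method complete \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wrong}}\label{app:wrong}

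\begin{proof}
Condition on $\G$, within the event of Assumption~\ref{as:network}(a). Fix $e$ with $s(e)=s\ge1$. Each piece $P$ is an i.i.d.\ sample. Denote its likelihood ratio by $L_P$ and its common value of $e(j)$ by $e(P)$. Then
\[
\Lambda(e)\equiv\sup_\theta\prod_{j=1}^m\frac{p_{\theta_{e(j)}}(Y_j)}{p_{\theta^0_{Z(j)}}(Y_j)}=\sup_\theta\prod_PL_P(\theta_{e(P)}).
\]
Let $P_1,P_2$ be the two large clashing pieces, and let $u$ be the midpoint of their true parameters. For any $t$, the point $u$ lies between $t$ and one of these parameters. So \eqref{eq:key} gives
\begin{equation}\label{eq:pool}
L_{P_1}(t)L_{P_2}(t)\le L^*_{P_1}L^*_{P_2}\big(L_{P_1}(u)+L_{P_2}(u)\big).
\end{equation}
Hence $\Lambda(e)\le(L_{P_1}(u)+L_{P_2}(u))\prod_PL_P^*$. By the Cauchy--Schwarz inequality, Assumption~\ref{as:moment} and the choice of $\rho$,
\begin{equation}\label{eq:moment}
\E[\Lambda(e)^{\alpha/2}\mid\G]\le\big(2\rho^{\kappa sm/n}(m+1)^{\gamma K^4}\big)^{1/2}.
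\end{equation}

Next, let $H(e)=\sup_\pi\prod_i\pi(e_i)=n^{-n}\prod_ax_a^{x_a}$, where $x_a$ are the class sizes of $e$. Relabeling leaves $H$ unchanged. Changing one label multiplies it by at most $3n$, since $(x+1)^{x+1}/x^x\le3(x+1)$. Also $H(Z)/\prod_i\pi^0(Z_i)=\exp(n\KL(\bar\pi\|\pi^0))=O_P(1)$. Therefore
\[
r/f_0\le O_P(1)\,W,\qquad W=\sum_{e\notin\Sz}(3n)^{s(e)}\Lambda(e).
\]
Because $x\mapsto x^{\alpha/2}$ is subadditive, \eqref{eq:moment} and the count of labelings give
\[
\E[W^{\alpha/2}\mid\G]\le\sqrt2\,K!\,(m+1)^{\gamma K^4/2}\sum_{s\ge1}\big(3Kn^2\rho^{\kappa m/(2n)}\big)^s.
\]
By Assumption~\ref{as:network}(b), the prefactor is $O(n^{\gamma K^4})$ and the ratio of the series is $o(n^{-\gamma K^4})$. Markov's inequality gives $W=o_P(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

The first assertion follows from $0\le g_\eta-\sum_\sigma f_{\eta^\sigma}(Z)\le r$.

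\begin{proof}[Proof of Part (i)]
The $K!$ relabelings of $\eta^0$ are distinct. So there is $\delta>0$ such that, for every $\eta$, at most one $\sigma$ has $\|\eta^\sigma-\eta^0\|_\infty<\delta$. We may take $\delta$ so small that all $\theta^0_{ab}\pm\delta$ lie in $\Theta$. It suffices to show that $f_\eta(Z)=o_P(f_0)$ uniformly on $\|\eta-\eta^0\|_\infty\ge\delta$.

The ratio $f_\eta(Z)/\hat f$ is a product of factors at most one. If $\|\pi-\pi^0\|_\infty\ge\delta$, the factor $\exp(-n\KL(\bar\pi\|\pi))$ is $O_P(\exp(-cn))$ by Pinsker's inequality. If $|\theta_{ab}-\theta^0_{ab}|\ge\delta$, then \eqref{eq:key} bounds the factor of $\theta_{ab}$ by $L(\theta^0_{ab}-\delta)+L(\theta^0_{ab}+\delta)$, which is $O_P(\exp(-cn))$ by \eqref{eq:hell}. Both bounds are uniform in $\eta$, and $\hat f/f_0=O_P(n^C)$ by Assumption~\ref{as:moment}.
\end{proof}

\begin{proof}[Proof of Part (ii)]
We have $\sup_\eta g_\eta\ge\hat f\ge f_0$. Part (i) then gives $f^*_\eta\ge(1-o_P(1))\hat f$ at $\eta=\hat\eta^{\rm MLE}$. Apply Proposition~\ref{prop:complete} to the relabeling that attains $f^*_\eta$.
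\end{proof}

\subsection{Proof of Theorem~\ref{thm:ve}}\label{app:ve}

\begin{proof}[Proof of Part (i)]
The lower bound is in \eqref{eq:sandwich}. For the upper bound, put $\delta=2^{-\pi_*n}$ and take any product distribution $q$. Distinct $e,e'\in\Sz$ differ in at least $\pi_*n$ coordinates, and $q_i(e_i)q_i(e_i')\le1/4$ in each of them. Thus $q(e)q(e')\le\delta^2$. If $E$ is $\Sz$ with a most probable element removed, it follows that $q(E)\le K!\delta$.

Let $v=\delta$ on $E$ and $v=1$ elsewhere. By Jensen's inequality,
\begin{align*}
J_\eta(q)&=\sum_eq(e)\log\frac{v(e)f_\eta(e)}{q(e)}+q(E)\log\frac1\delta\\
&\le\log\big((1+K!\delta)f^*_\eta+r\big)+K!\,\delta\log\frac1\delta .
\end{align*}
Since $\delta\to0$ and $r=o_P(f_0)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Part (ii)]
We have $\sup_\eta\exp\bar J_\eta\ge\hat f\ge f_0$. Part (i) gives $f^*_\eta\ge(1-o_P(1))\hat f$ at $\eta=\hat\eta^{\rm VE}$, and Proposition~\ref{prop:complete} applies as before.
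\end{proof}

\subsection{Proof of Proposition~\ref{prop:verify}}\label{app:verify}

\begin{proof}[Proof of Part (i)]
The log-likelihood is concave, and a Taylor expansion of $A$ gives Assumption~\ref{as:lan}(b). For $t>t_0$, the event $\{L(t)>x\}$ says that $\sum_jT(y_j)$ exceeds a threshold. These events are nested, and each has probability at most $1/x$ by Markov's inequality, so their union does too. The case $t<t_0$ is the same. Hence $\Prob(L^*>x)\le2/x$, and $\E\sqrt{L^*}\le3\le(N+1)^2$ for $N\ge1$. For $N=0$ we have $L^*=1$.
\end{proof}

For Part (ii), write $V_{ak}=\{i:Z_i=a,\ e_i=k\}$. A piece consists of the tasks that fall in one rectangle $V_{bl}\times V_{ak}$.

\begin{lemma}\label{lem:pigeon}
There is $c_1=c_1(\pi^0)>0$ such that, for large $n$, every $e\notin\Sz$ has two rectangles $V_{bl}\times V_{ak}$ and $V_{bl}\times V_{a'k}$ with $\theta^0_{ba}\ne\theta^0_{ba'}$, each containing at least $c_1ns(e)$ pairs of distinct agents.
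\end{lemma}

\begin{proof}
Let $\tau(a)$ be a most frequent label among the agents of type $a$, so that $|V_{a\tau(a)}|\ge\pi_*n/K$. We claim that $|V_{a'\tau(a)}|\ge\pi_*s(e)/K^2$ for some $a\ne a'$. If $\tau(a)=\tau(a')$ for some $a\neq a'$, this pair works because $s(e)\le n$. Otherwise $\tau$ is a permutation. At least $s(e)$ agents then have $e_i\ne\tau(Z_i)$, and they lie in the fewer than $K^2$ sets $V_{a'\tau(a)}$ with $a\ne a'$. This proves the claim.

The columns of $\theta^0$ are distinct, so some $b$ has $\theta^0_{ba}\ne\theta^0_{ba'}$. Take $k=\tau(a)$ and $l=\tau(b)$. Each rectangle contains at least $(\pi_*n/K-1)\pi_*s(e)/K^2$ pairs of distinct agents.
\end{proof}

\begin{proof}[Proof of Part (ii)]
Put $\kappa=c_0^2c_1/2$. If $s(e)=s$, the number of independently assigned tasks in either rectangle of Lemma~\ref{lem:pigeon} has mean at least $2\kappa sm/n$. By Chernoff's bound, a sum of independent indicators with mean $\nu$ is below $\nu/2$ with probability at most $\exp(-\nu/8)$. So Assumption~\ref{as:network}(a) fails with probability at most
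\[
2K!\sum_{s\ge1}\big(nK\exp(-\kappa m/(4n))\big)^s\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:xz}}

For a sample $y$ of size $N$, write $p_t(y)=\prod_jp_t(y_j)$, $M(y)=\sup_tp_t(y)$ and $O(y)=\sum_jT(y_j)$. Applying (X1) to two such samples and to their concatenation gives
\begin{equation}\label{eq:concat}
\sup_tp_t(y)p_t(y')\ge M(y)M(y')\exp(-C|O(y)-O(y')|).
\end{equation}

\begin{proof}[Proof of Assumption~\ref{as:moment}]
Partition $\R^R$ into unit lattice cubes $U$. By \eqref{eq:concat}, there is $c>0$, independent of $N$ and $U$, such that the intervals $\{t:p_t(y)\ge cM(y)\}$ with $O(y)\in U$ meet pairwise. Hence some sequence $(t_k)$ lies eventually in each of them. Indeed, if they have no common point, one can approach the supremum of their left endpoints from the appropriate side. Fatou's lemma now gives $\int_{O\in U}M\le1/c$. Using the Cauchy--Schwarz inequality twice, and the summability of $(1+|x|)^{-R-1}$ over $\mathbb Z^R$,
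\[
\E\sqrt{L^*}=\int\sqrt{Mp_{t_0}}\le C\sum_U\Prob(O\in U)^{1/2}\le C\big(\E(1+|O|)^{R+1}\big)^{1/2}\le CN^{(R+1)/2}
\]
for $N\ge1$. This is Assumption~\ref{as:moment} with $\alpha=1/2$ and $\gamma$ large.
\end{proof}

\begin{proof}[Proof of Assumption~\ref{as:network}(a)]
First, unequal entries of $\theta^0$ have unequal moment vectors $\mu_{ab}$. Otherwise samples from the two would have $|O(y)-O(y')|=o_P(N)$, and \eqref{eq:concat} would contradict \eqref{eq:pool} and \eqref{eq:hell}.

Let $\beta$ range over the finitely many $K\times K$ arrays with entries among the $\mu_{ab}$. Relabel $e$ so that $|e-Z|=s(e)=s\ge1$, and put
\[
Q(e,\beta)=\sum_{j=1}^m\big(|T(Y_j)-\beta_{e(j)}|^2-|T(Y_j)-\mu_{Z(j)}|^2\big).
\]
With $\phi_\beta(X)=\sum_{k,l}(|\beta_{kl}|^2,-2\beta_{kl})\cdot X_{kl}$, expanding the squares gives
\[
\frac{Q(e,\beta)}m=\frac1{n^2}\sum_{i,i'}w_{Z_iZ_{i'}}|\beta_{e_ie_{i'}}-\mu_{Z_iZ_{i'}}|^2+\big[\phi_\beta(X(e))-\phi_\mu(X(Z))\big].
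\]
The first term is at least $cs/n$ by Lemma~\ref{lem:pigeon}. If $\beta\ne\mu$ it is at least $c$, because either $s>\pi_*n/2$ or every type keeps $\pi_*n/2$ correctly labeled agents. Under (X2), the bracket has absolute value at most $C\epsilon$, and at most $C\epsilon s/n$ if $\beta=\mu$. For small $\epsilon$ there is therefore $c_2>0$ such that, with probability tending to one,
\begin{equation}\label{eq:Q}
Q(e,\beta)\ge c_2sm/n\quad\text{for all such $e$ and $\beta$.}
\end{equation}

On the $\G$-measurable event that some $e$ violates Assumption~\ref{as:network}(a), select one. Let $\beta_{kl}$ be the moment vector of a largest piece with label pair $(k,l)$. Every piece that clashes with it has fewer than $\kappa sm/n$ tasks. Given $\G$, $Q(e,\beta)$ is thus a sum of at most $K^4\kappa sm/n$ independent terms with bounded means and variances. For small $\kappa$, Chebyshev's inequality shows that \eqref{eq:Q} then has conditional probability $O(n/m)$. So the probability of a violation tends to zero.
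\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}[Proof of Part (i)]
Take $\pi=(1/2,1/2)$ and $\theta\equiv0$. Then $f_\eta(e)$ does not depend on $e$, and the uniform $q$ shows that $\exp\bar J_\eta=g_\eta=2^nf^*_\eta=\prod_jp_0(Y_j)$. Now scale the true means and the standard deviation by a common small factor. Each $\log p_0(Y_j)$ then has a positive mean, so $g_\eta-f^*_\eta=(1-2^{-n})g_\eta\to\infty$.
\end{proof}

\begin{proof}[Proof of Part (ii)]
Take unit variance, $\theta^0_{ab}=1\{a=b\}$ and $\psi\equiv1/4$. Swapping the types fixes $\eta^0$. Hence $g_{\eta^0}\ge2f_0=2f^*_{\eta^0}$, and conclusion (i) fails.

Use the coordinates $u=(2\sqrt n(\pi(1)-1/2),\sqrt m(\theta-\theta^0)/2)\in\R^5$. Let $\xi\Rightarrow\mathcal N(0,I_5)$ be the complete-data MLE in these coordinates. Taylor's formula and Pinsker's inequality give $f_\eta(Z)/\hat f=\exp(-|u-\xi|^2/2)+o_P(1)$, uniformly in $\eta$. The swap acts as an orthogonal reflection $(u_+,u_-)\mapsto(u_+,-u_-)$, with $u_-\in\R^3$. By Proposition~\ref{prop:verify} and the first assertion of Theorem~\ref{thm:mle},
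\[
g_\eta/\hat f=2\exp\big(-(|u_+-\xi_+|^2+|u_-|^2+|\xi_-|^2)/2\big)\cosh(u_-\cdot\xi_-)+o_P(1)
\]
uniformly. On the event $|\xi_-|\le1/2$ we have $\cosh(u_-\cdot\xi_-)\le\exp(|u_-|^2/8)$, with equality at $u_-=0$. On this event both relabelings of the MLE therefore have $u_-=o_P(1)$. The event has positive limiting probability, which rules out a nondegenerate normal limit.
\end{proof}

\begin{proof}[Proof of Part (iii)]
Take unit variance and $\theta^0_{ab}=4-a-b$. Let $\psi(2,2)=1-3\epsilon$ and let the other entries of $\psi$ equal $\epsilon$, where $0<\epsilon\le0.01$ and $8\epsilon\lambda<1/2$. Condition on $Z$, with $n_1,n_2\sim n/2$.

A task involves a given agent of type 1 with probability $4\epsilon/n_1$. So the number $U$ of such agents without a task has mean $n^{1-8\epsilon\lambda+o(1)}$. Two of them are both idle with probability $(1-4\epsilon/n_1)^{2m}(1+O(m/n^2))$. Chebyshev's inequality gives $U/\E U\to1$ in probability.

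Suppose a relabeling $\tilde\eta$ of either estimator satisfies \eqref{eq:clt}. Then it is consistent, and it is still a maximizer. Let $q_i$ be the posterior marginals at $\tilde\eta$ for the MLE, and the optimal factors for the variational estimator. In both cases the first-order condition in $\pi$ is $n\tilde\pi(2)=\sum_iq_i(2)$, and $q_i=\tilde\pi$ for an idle agent. Thus
\begin{equation}\label{eq:bias}
n\tilde\pi(2)-n_2\ge U\tilde\pi(2)-\sum_{i:Z_i=2}q_i(1).
\end{equation}

Fix a small $\delta>0$ and put $W_j=\exp(Y_j-1/2+\delta(1+|Y_j|))$. When $\tilde\theta$ is close to $\theta^0$, switching one participant of task $j$ from label 2 to label 1 multiplies the density of $Y_j$ by at most $W_j$, whatever the partner's label. Conditioning on the other labels for the MLE, or optimizing $q_i$ alone for the variational estimator, we get
\[
\frac{q_i(1)}{q_i(2)}\le2\prod_{j\ni i}W_j,\qquad\text{and so}\qquad q_i(1)\le\sqrt2\prod_{j\ni i}\sqrt{W_j},
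\]
for all $i$, with probability tending to one. Here $j\ni i$ means that task $j$ involves agent $i$.

Let $Z_i=2$. At $\delta=0$, $\E\sqrt{W_j}$ equals $\exp(-1/8)<0.9$ for a partner of type 2 and $\exp(3/8)<2$ for a partner of type 1. These bounds persist for small $\delta$. Since the tasks are independent,
\[
\E\prod_{j\ni i}\sqrt{W_j}\le\Big(1-\frac{0.2(1-3\epsilon)}{n_2}+\frac{2\epsilon}{n_2}\Big)^m\le n^{-0.3\lambda}
\]
for large $n$. The sum in \eqref{eq:bias} is therefore $O_P(n^{1-0.3\lambda})=o_P(U)$. As $U/\sqrt n\to\infty$ and $n_2=n/2+O_P(\sqrt n)$, we obtain $\sqrt n(\tilde\pi(2)-1/2)\to\infty$ in probability, contradicting \eqref{eq:clt}.
\end{proof}

\end{document}
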